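# The Optimal Probability of Wrong Aggregation in One-Bit Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) can run on one bit per coordinate in each direction if the workers vote on the sign of the gradient. Jin et al. showed that randomized votes can handle heterogeneous data, with either an error floor or a rate of $T^{-1/8}$ in the gradient norm. We determine how far a different compressor can improve on this. Suppose that $M$ workers share a random seed and hold numbers in $[-1,1]$ whose mean has magnitude at least $\epsilon$. Over all one-bit compressors, the smallest worst-case probability that the majority has the wrong sign is

$$\frac12-\Theta\left(\frac{\beta}{\ln(1+\beta/\ell)}\right),\qquad \ell=\min\{1,\epsilon\sqrt M\},\quad \beta=\frac{(2/\pi)^M}{\sqrt M},$$

uniformly in $M$ and $\epsilon$. The second scale $\beta$ comes from a periodic compressor whose votes depend, in distribution, only on the average gradient. For every fixed $M$, it gives stateless majority vote the rate $\tilde O(T^{-1/2})$ with no assumption on heterogeneity. Its exponential dependence on $M$ is unavoidable. For accuracies $\beta/\sqrt M\le\epsilon\le1/\sqrt M$, the optimal number of rounds in this framework scales as $\epsilon^{-4}/M$.

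## 1 Introduction

Communication is a main cost of FL, and the workers usually hold very different data. In signSGD with majority vote [2], each worker uploads the signs of its gradient and the server broadcasts the majority. This is cheap, but the majority of the signs need not be the sign of the average, so the method can fail on heterogeneous data [3].

Jin, Huang, He, Dai and Wu [1] address this with the compressor $sto\text{-}sign$, which maps $u\in[-b,b]$ to a random sign with mean $u/b$. Their basic method keeps no state besides the model. Its analysis rests on the *probability of wrong aggregation*, which they bound by $(1-\epsilon^2)^{M/2}$ when the average gradient has magnitude $\epsilon b$. This bound is uninformative for $\epsilon\le M^{-1/2}$. Accordingly, their Theorem 2 gives the rate $T^{-1/2}$ only down to a floor of order $M^{-1/2}$. Their Theorem 4 removes the floor by increasing $b$, and its rate in the gradient norm is $T^{-1/8}$.

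In this work, we ask how much of this loss is due to $sto\text{-}sign$ and how much is forced by one-bit voting. One might expect that no vote beats a coin flip by more than $O(\epsilon\sqrt M)$, since the mean of $M$ bits has noise of order $M^{-1/2}$. We prove that this is true until $\epsilon$ falls to about $(2/\pi)^M$, and false below that point. There the best advantage decays only logarithmically in $\epsilon$. We find its order for all $M$ and $\epsilon$, and derive the consequences for convergence.

## 2 Related Works

**Sign-Based Methods on Heterogeneous Data:** Chen et al. [3] add noise before taking signs. Later analyses of majority vote [4, 5, 6] keep a floor of order $M^{-1/2}$. Replacing the majority by a randomized server removes the floor and gives the rate $T^{-1/4}$ for bounded gradients [5, 6]. Jiang, Li and Zhang [7] show by a three-worker example that the floor is real for unbiased signs. They obtain faster rates by tracking the gradient at the server, and EF21 [8] attains $T^{-1/2}$ with memory at the workers. These methods lie outside the stateless framework studied here.

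**Quantization with Shared Randomness:** Subtractive dithering goes back to Roberts [9]. Shared randomness for one-bit mean estimation is studied in [10, 11], with lower bounds on the mean squared error. Such bounds do not determine the small advantage of a vote. Periodic and modulo quantizers appear in [12, 13]. We use the device of pairing a square wave with a sinusoid to cancel its harmonics, which is known from kernel estimation [14].

**Communication Complexity of Sums:** Approximating the sign of a sum by periodic tests at many scales is an idea of Goldmann, Håstad and Razborov [15]. Viola [16] studies the bounded-error complexity of comparing sums. For two parties, a logarithmic loss is familiar from triangular truncation [17]. The constant $(2/\pi)^{M-1}$ is the best classical correlation with the sign of the *cosine* of a sum of angles, as shown by Trojek et al. [19] using a Bell inequality of Żukowski [18]. Our periodic compressor adapts these ideas to majority vote. Our converse shows that the same constant governs the nonperiodic problem on a bounded interval.

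**Our Contributions.**

1. We determine the optimal advantage of a one-bit vote up to universal constants, both for majority vote and for arbitrary servers (Theorem 1).
2. We construct two compressors for plain majority vote, neither of which has an error floor. One gives the rate $\tilde O(T^{-1/2})$ under arbitrary heterogeneity. The other gives $(MT)^{-1/4}$ with no exponential factor (Theorems 2–4).
3. We prove a lower bound on the number of rounds. It is tight up to constants when $\epsilon\sqrt M\ge\beta$, and up to a squared logarithm otherwise (Theorem 5).

## 3 Problem Formulation

There are $M=2n+1\ge3$ workers with differentiable objectives $f_m:\mathbb R^d\to\mathbb R$, and $F=\frac1M\sum_m f_m$. As in Section 4 of [1], the workers are honest and evaluate their local gradients exactly. We set $\operatorname{sign}(0)=1$ and $\bar u=\frac1M\sum_m u_m$. The letters $c,C$ denote positive universal constants that may change from line to line.

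**Definition 1.** A *protocol* consists of a random seed $\omega$, compressors $q_m(\cdot,\omega):\mathbb R\to\{\pm1\}$, and a server rule $A(\cdot,\omega):\{\pm1\}^M\to\{\pm1\}$, all jointly measurable. Its *response* is

$$H(u)=\mathbb E\,A\big(q_1(u_1,\omega),\dots,q_M(u_M,\omega),\omega\big).$$

It is a *majority protocol* if $A$ is always the majority function.

Private coins count as part of the seed. Thus $sto\text{-}sign$ with fixed $b$ and $dp\text{-}sign$ from [1] are majority protocols. The probability of wrong aggregation is $\frac12(1-\operatorname{sign}(\bar u)H(u))$, and we call $\operatorname{sign}(\bar u)H(u)$ the *advantage*.

> **Algorithm 1: Descent by one-bit voting (after [1])**
>
> **Input:** a protocol, a learning rate $\eta>0$, an initial point $w^{(0)}$.
>
> In round $t$, draw a fresh seed. For each coordinate $i$:
>
> - **worker $m$** sends $q_m(\nabla f_m(w^{(t)})_i)$;
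> - **the server** applies $A$ and broadcasts the result $\tilde g_i^{(t)}$;
> - **all workers** set $w_i^{(t+1)}=w_i^{(t)}-\eta\tilde g_i^{(t)}$.

**Assumption 1** (Lower bound). $F\ge F^*$ and $F(w^{(0)})-F^*\le\Delta$.

**Assumption 2** (Smoothness). $F(w')\le F(w)+\langle\nabla F(w),w'-w\rangle+\frac L2\|w'-w\|_2^2$ for all $w,w'$.

**Assumption 3** (Bounded local gradients). $\|\nabla f_m(w)\|_\infty\le b$ for all $m,w$.

Assumption 3 makes $sto\text{-}sign$ well defined. We use it only in Theorem 5.

## 4 Algorithms and Convergence Analysis

We begin with a single coordinate. For a class of protocols, define

$$\gamma^*(M,\epsilon)=\sup_{\text{protocols}}\ \inf_{u\in[-1,1]^M,\ |\bar u|\ge\epsilon}\operatorname{sign}(\bar u)H(u).$$

Let $\rho=2/\pi$ and $\kappa_M=\binom{2n}{n}4^{-n}$, so that $(2M)^{-1/2}\le\kappa_M\le M^{-1/2}$. Put

$$\beta_{\rm maj}=\kappa_M\rho^{M-1},\qquad\beta_{\rm all}=\rho^{M-1},\qquad \ell=\min\{1,\epsilon\sqrt M\},\qquad\Gamma(\ell,\beta)=\frac{\beta}{\ln(1+\beta/\ell)}.$$

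**Theorem 1.** *Let $\beta=\beta_{\rm maj}$ for the class of majority protocols, and $\beta=\beta_{\rm all}$ for the class of all protocols. For every odd $M\ge3$ and $0<\epsilon\le1$,*

$$\tfrac1{140}\,\Gamma(\ell,\beta)\le\gamma^*(M,\epsilon)\le C\,\Gamma(\ell,\beta).$$

*The left inequality is achieved by a protocol whose advantage is nonnegative on all of $[-1,1]^M$.*

**Remark 1.** When $\ell\ge\beta$, the optimum is $\Theta(\ell)$, and no server beats majority vote by more than a constant factor. As $\epsilon\to0$ with $M$ fixed, the optimum is $\Theta(\beta/\ln(1/\epsilon))$, and majority vote loses a factor of order $\sqrt M$.

**Remark 2 (shared randomness is necessary).** Suppose that the workers and the server use independent coins, and that $M\epsilon\le1$. Changing $u_1$ then changes $H$ by at most the change in $\mathbb Eq_1(u_1)$. Among points of $[-1,1]$ spaced $2M\epsilon$ apart, some $v\ne v'$ have values of $\mathbb Eq_1$ within $2/\lfloor1/(M\epsilon)\rfloor$ of each other. Give worker 1 either $v$ or $v'$, give worker 2 the value $-(v+v')/2$, and give the others zero. The two means have opposite signs and magnitude at least $\epsilon$. Hence the worst-case advantage is at most $2M\epsilon$.

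The optimal protocol is a mixture of the following two compressors.

### 4.1 The Periodic Compressor $phase\text{-}sign$

**Definition 2.** Fix a window $[a,G]$ with $0<a\le G$. Draw independently a standard exponential variable $Z$, a scale $\sigma$ with density $1/(\sigma\ln(2G/a))$ on $[a,2G]$, and uniform angles $\theta_1,\dots,\theta_{M-1}\in[0,2\pi)$. Put $\lambda=Z/\sigma$. Each worker $m<M$ sends

$$y_m=\operatorname{sign}\cos(\lambda u_m/M+\theta_m).$$

Worker $M$ sends a random sign $y_M$ with conditional mean

$$(-1)^n\sin\Big(\lambda u_M/M-\sum_{m<M}\theta_m\Big).$$

**Theorem 2.** *For all $u\in\mathbb R^M$, the law of $(y_1,\dots,y_M)$ depends only on $\bar u$. Under majority vote,*

$$H(u)=\frac{\beta_{\rm maj}}{\ln(2G/a)}\int_a^{2G}\frac{\bar u}{\sigma^2+\bar u^2}\,d\sigma .$$

*In particular, the advantage is always nonnegative, and it is at least $\beta_{\rm maj}/(4\ln(2G/a))$ when $a\le|\bar u|\le G$.*

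The drift of Algorithm 1 therefore does not depend on how $F$ is divided among the workers.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Run Algorithm 1 with majority vote and $phase\text{-}sign$, using $\eta=\sqrt{2\Delta/(LdT)}$, $a=\sqrt{2L\Delta/(dT)}$ and $G=2\sqrt{2L\Delta T}$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|_1\le\left(1+\frac{4\ln(4T\sqrt d)}{\beta_{\rm maj}}\right)\sqrt{\frac{2L\Delta d}{T}}.$$

**Remark 3.** For fixed $M$, this is the rate of sign descent on the exact global gradient, up to a logarithm. The local gradients may be arbitrarily large, so the problem of selecting $b$ raised in [1] does not arise. The constant, however, is moderate only for few workers: $\beta_{\rm maj}=2/\pi^2$ for $M=3$, and $\beta_{\rm maj}\approx1.9\times10^{-7}$ for $M=31$. The compressor also has no Byzantine resilience, since one worker that flips its bit reverses the drift.

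### 4.2 The Dithered Compressor $dither\text{-}sign$

Subtractive dithering requires the server to shift its threshold according to the seed. A majority server cannot do this, so we let some of the workers do it. These are the workers whose dither is so large that their bit carries no information.

Let $u\in[-1,1]^M$, and let $\xi_1,\dots,\xi_M$ be independent and uniform on $[-16,16]$. Put

$$z_m=\operatorname{sign}(u_m+\xi_m),\qquad A^\xi(z)=\operatorname{sign}\sum_m(16z_m-\xi_m).$$

Write $A^\xi(z)=\sum_{S\subseteq[M]}A_S^\xi\prod_{m\in S}z_m$ for the Walsh expansion on $\{\pm1\}^M$. Call worker $m$ *active* if $|\xi_m|\le1$. An inactive worker has $z_m=\operatorname{sign}\xi_m$, whatever its input. Thus, if $k$ workers are active, $\xi$ determines an integer $j\in\{0,\dots,k+1\}$ such that $A^\xi(z)=1$ exactly when at least $j$ active bits equal $1$.

Let $P_0=\Pr(k>n)$ and $\tau=\kappa_M2^{-M}$.

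**Definition 3.** The seed selects one of three modes.

1. With probability $(1-P_0)/2$, draw $\xi$ conditioned on $k\le n$. Active workers send $z_m$. The first $n+1-j$ inactive workers send $1$, and the rest send $-1$.
2. With probability $P_0/(2\tau)$, draw $\xi$ conditioned on $k>n$. Draw a uniform set $S\subseteq[M]$, a sign $\zeta$ with mean $A_S^\xi$, and a uniform $r\in\{\pm1\}^M$ subject to $\prod_m r_m=(-1)^n\zeta$. Worker $m$ sends $r_mz_m$ if $m\in S$, and $r_m$ otherwise.
3. With the remaining probability, all workers send the same fair sign.

**Theorem 4.** *This compressor is well defined. Under majority vote, for all $u\in[-1,1]^M$,*

$$H(u)=\tfrac12\,\mathbb E\operatorname{sign}\Big(M\bar u+\sum_mN_m\Big),$$

*where the $N_m$ are independent and uniform on $[-16,16]$. The advantage is at least $\frac1{48}\min\{1,\sqrt M|\bar u|\}$.*

## 5 Round Complexity

Fix one of the two classes of protocols, with its value of $\beta$. Let $T^*$ be the least $T$ for which some protocol in the class and some $\eta$ guarantee

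$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|_1\le\epsilon bd\tag{1}$$

on every instance that satisfies Assumptions 1–3. The protocol and $\eta$ may depend on $M,d,L,\Delta,b,\epsilon$ and $T$.

**Theorem 5.** *Let $\epsilon\le1/8$, and suppose that $Q=L\Delta/(d\epsilon^2b^2)$ exceeds a universal constant. Then*

$$\frac{c\,Q}{(\ell+\beta)^2}\le T^*\le\frac{C\,Q}{(\ell+\beta)^2}\big(1+\ln(1+\beta/\ell)\big)^2.$$

*The lower bound holds even for convex, separable $F$.*

**Remark 4.** There are three regimes. The rounds are given in units of $L\Delta/(db^2)$.

| Accuracy | Optimal advantage | Optimal rounds |
|---|---|---|
| $\epsilon\ge M^{-1/2}$ | $\Theta(1)$ | $\Theta(\epsilon^{-2})$ |
| $\beta M^{-1/2}\le\epsilon\le M^{-1/2}$ | $\Theta(\epsilon\sqrt M)$ | $\Theta(\epsilon^{-4}/M)$ |
| $\epsilon\le\beta M^{-1/2}$ | $\Theta(\beta/\ln(1+\beta/\ell))$ | $\tilde\Theta(\beta^{-2}\epsilon^{-2})$ |

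Theorem 2 of [1] covers the first regime. Its floor can be removed, but every protocol must slow down at that accuracy.

**Remark 5.** The lower bound concerns Algorithm 1, which is coordinatewise, has no memory, and uses the same protocol and learning rate in every round. As in [1], the smoothness constant constrains $F$ and not the individual $f_m$. The proof uses this freedom.

## 6 Extending to Multi-level Messages

Suppose now that each worker sends one of $K\ge2$ symbols, and that an arbitrary server returns one sign. Let $\gamma_K^*$ be the optimal advantage, and put $\rho_K=\frac K\pi\sin\frac\pi K$.

**Theorem 6.** *There is a constant $C_K$, depending only on $K$, such that*

$$\tfrac1{140}\Gamma(\ell,\rho_K^M)\le\gamma_K^*(M,\epsilon)\le C_K\big(\ell+\sqrt M\rho_K^M\big).$$

*Moreover, the bound of Theorem 3 is achievable with $\rho_K^M$ in place of $\beta_{\rm maj}$.*

**Remark 6.** For every fixed alphabet, the exponential base is exactly $\rho_K$. Since $\rho_K\ge1-\pi^2/(6K^2)$, taking $K\ge2\sqrt M$ gives $\rho_K^M>1/2$. Thus $\frac12\log_2M+O(1)$ uplink bits remove the exponential factor.

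## 7 Conclusion

We determined, up to universal constants, how far the probability of wrong aggregation can be pushed below $1/2$ with one bit per worker. Dithering is optimal until the signal is exponentially small in $M$, and periodic compression takes over below that point. In particular, stateless majority vote can converge at nearly the homogeneous rate on arbitrary data, at a cost exponential in $M$ that no compressor avoids. The exact power of the logarithm in the last regime of Theorem 5 remains open.

---

# Supplementary Material

Section A collects notation and standard facts. Section B contains the proofs.

## A Notation and Standard Facts

**Majority.** Write $\chi_S(y)=\prod_{m\in S}y_m$. Every $A:\{\pm1\}^M\to\{\pm1\}$ has an expansion $A=\sum_SA_S\chi_S$ with $|A_S|\le1$. For majority, $A_\emptyset=0$ and $A_{[M]}=(-1)^n\kappa_M$. Indeed, the last bit matters exactly when the others are tied. This has probability $\kappa_M$, and their product is then $(-1)^n$. Consequently, for $|t|\le1$,

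$$\Pr(y)=2^{-M}\big(1+(-1)^nt\,\chi_{[M]}(y)\big)\ \text{ for all }y\quad\Longrightarrow\quad\mathbb E\operatorname{maj}(y)=\kappa_Mt.\tag{2}$$

**Uniform sums.** A sum of independent centered uniform variables has an even, log-concave density. This density is therefore nonincreasing on $[0,\infty)$.

**The prior.** We use the transform $\hat f(\lambda)=\int f(u)e^{i\lambda u}du$. Let $p(u)=(1-|u|)_+$, which is the density of a sum of two uniform variables and has variance $1/6$. Then

$$0\le\hat p(\lambda)=\Big(\frac{\sin(\lambda/2)}{\lambda/2}\Big)^2\le\frac4{\lambda^2},\qquad1-\hat p(\lambda)\ge c\min\{1,\lambda^2\}.\tag{3}$$

Let $p_M$ be the $M$-fold convolution of $p$. Given a protocol, define

$$J(s)=\int_{\mathbb R^{M-1}}H(u)\prod_{m=1}^Mp(u_m)\,du_1\cdots du_{M-1},\qquad u_M=s-\sum_{m<M}u_m .$$

For $|x|<1$, put $h(x)=J(Mx)/p_M(Mx)$. This is the average of $H$ under a probability measure on $\{u\in(-1,1)^M:\bar u=x\}$.

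For a fixed seed, $J$ is a finite signed sum of convolutions of the functions $p\mathbf 1_{\{q_m=y_m\}}$, so it is continuous. By dominated convergence, it remains continuous after averaging over the seed.

## B Proofs

### B.1 Proof of Theorem 1

The converse splits $J$ by frequency. Low frequencies give a slowly varying function. At high frequencies, each worker has correlation at most about $2/\pi$ with a sinusoid, and can come close to this value near only one positive frequency.

**Lemma 1.** *Every protocol in the class satisfies*

$$\text{(i)}\ \int_{|\lambda|\le M}|\lambda||\hat J(\lambda)|\,d\lambda\le\frac CM,\qquad\text{(ii)}\ \int_{|\lambda|>M}|\hat J(\lambda)|\,d\lambda\le\frac{C\beta}{\sqrt M}.$$

*Proof.* By the triangle inequality, it suffices to treat a fixed seed.

**Low frequencies.** We write this part for $K$ symbols, with $K=2$ for the present lemma. We have $|\hat J|\le\prod_ma_m$, where

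$$a_m(\lambda)=\sum_y\Big|\int_{q_m=y}p(u)e^{i\lambda u}du\Big|=\int p(u)\cos(\lambda u-\alpha_{q_m(u)})\,du\tag{4}$$

for suitable phases $\alpha_y$ depending on $m$ and $\lambda$.

For $\lambda\ne0$, let $\vartheta=\min\{1,|\lambda|\}/(6K)$. The set of $u\in[-1,1]$ for which $\lambda u$ is within $\vartheta$ of some $\alpha_y$ modulo $2\pi$ has length at most

$$K\frac{2\vartheta}{|\lambda|}\Big(\frac{|\lambda|}\pi+1\Big)\le\frac13\Big(\frac1\pi+1\Big)<\frac12.$$

Since $p\le1$, it follows that $a_m\le1-\frac12(1-\cos\vartheta)\le1-\vartheta^2/5$. Hence

$$\int_{|\lambda|\le M}|\lambda||\hat J|\,d\lambda\le\int_{\mathbb R}|\lambda|e^{-cM\lambda^2}d\lambda+M^2e^{-cM}\le\frac CM.$$

**High frequencies.** Since $J$ is real, it suffices to consider $\lambda\ge M$. Put $\phi_m=\widehat{pq_m}$. Let $\kappa=\kappa_M$ for majority protocols and $\kappa=1$ for general ones, so that $|A_{[M]}|\le\kappa\le1$. The Walsh expansion gives

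$$\hat J=\sum_SA_S\,\hat p^{\,M-|S|}\prod_{m\in S}\phi_m .$$

Comparing term by term, we obtain

$$|\hat J|\le\kappa\prod_m\psi_m,\qquad\psi_m=|\phi_m|+\hat p/\kappa.\tag{5}$$

On $[M,\infty)$ we have $\hat p/\kappa\le4\sqrt{2M}/\lambda^2\le4/M$. Together with Plancherel's theorem, this gives $\int_M^\infty\psi_m^2\le C$.

Take $\lambda,\mu\ge M$, and let $\alpha,\alpha'$ be the arguments of $\phi_m(\lambda),\phi_m(\mu)$. Define affine functions $X,Y$ of $u$ by $X+Y=\lambda u-\alpha$ and $X-Y=\mu u-\alpha'$. Then

$$\frac{|\phi_m(\lambda)|+|\phi_m(\mu)|}2=\int pq_m\cos X\cos Y\le\int p\Big(|\cos X|-\frac12\cos^2X\sin^2Y\Big),$$

because $|\cos Y|\le1-\frac12\sin^2Y$ and $|\cos X|\ge\cos^2X$. Now use the identities

$$|\cos X|=\frac2\pi+\frac4\pi\sum_{k\ge1}\frac{(-1)^{k+1}}{4k^2-1}\cos2kX,$$

$$4\cos^2X\sin^2Y=1-\cos2Y+\cos2X-\tfrac12\cos2(X+Y)-\tfrac12\cos2(X-Y).$$

Apart from $\cos2Y$, every cosine on the right has frequency at least $2M$ in $u$. By (3), its integral against $p$ has magnitude at most $M^{-2}$. The total absolute weight of these terms in our bound is at most $\frac2\pi+\frac14<1$. Also $\int p\cos2Y\le\hat p(\lambda-\mu)$. Therefore

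$$\frac{|\phi_m(\lambda)|+|\phi_m(\mu)|}2\le\rho-\frac{1-\hat p(\lambda-\mu)}8+\frac1{M^2}.\tag{6}$$

The function $|\phi_m|$ is continuous and vanishes at infinity, so it has a maximizer $\mu_m$ on $[M,\infty)$. With $\mu=\mu_m$, the left side of (6) is at least $|\phi_m(\lambda)|$. By (3),

$$\psi_m(\lambda)\le\rho+\frac5M-c\min\{1,(\lambda-\mu_m)^2\}\le\rho\exp\Big(\frac8M-c\min\{1,(\lambda-\mu_m)^2\}\Big).$$

Splitting the integral at $|\lambda-\mu_m|=1$ gives

$$\int_M^\infty\psi_m^M\le e^8\rho^M\int_{\mathbb R}e^{-cMt^2}dt+e^8\rho^{M-2}e^{-c(M-2)}\int_M^\infty\psi_m^2\le\frac{C\rho^M}{\sqrt M}.$$

Hölder's inequality and (5) now prove (ii). ∎

In particular, $\hat J$ is integrable, and Fourier inversion holds for $J$ at every point.

**Lemma 2.** *There is a universal $c_0\in(0,1)$ such that $p_M(s)\ge1/(4\sqrt M)$ for $|s|\le c_0\sqrt M$. Moreover, for all $|x|<1$,*

$$|h(x)-h(0)|\le C\big(\min\{1,\sqrt M|x|\}+\beta\big).$$

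*Proof.* By (3), $p_M(0)=\frac1{2\pi}\int\hat p^M\le C/\sqrt M$. We can therefore choose $c_0$ so that $\{|s|\le c_0\sqrt M\}$ has mass at most $1/3$. By Chebyshev's inequality, $\{|s|\le\sqrt M\}$ has mass at least $5/6$. Monotonicity then gives $2\sqrt M\,p_M(c_0\sqrt M)\ge1/2$, and the first claim follows.

Inversion and Lemma 1 give

$$|J(s)-J(0)|\le C\big(|s|/M+\beta/\sqrt M\big).$$

The same holds for $p_M$, which is the function $J$ of the majority protocol in which everyone sends $1$. With $s=Mx$,

$$h(x)-h(0)=\frac{J(s)-J(0)-h(0)\,(p_M(s)-p_M(0))}{p_M(s)}.$$

This proves the second claim for $\sqrt M|x|\le c_0$. For larger $|x|$, it follows from $|h|\le1$. ∎

*Proof of the converse in Theorem 1.* Suppose a protocol has advantage at least $\gamma>0$ whenever $|\bar u|\ge\epsilon$. Since $\Gamma\ge\ell$ and $\gamma\le1$, we may assume $\ell<c_0/4$. Set

$$s_0=M\epsilon=\ell\sqrt M,\qquad s_1=(2\ell+c_0\beta/2)\sqrt M\le c_0\sqrt M.$$

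For $s\in[s_0,s_1]$, Lemma 2 gives

$$\frac\gamma{2\sqrt M}\le2\gamma p_M(s)\le J(s)-J(-s)=-\frac i\pi\int\hat J(\lambda)\sin(\lambda s)\,d\lambda.$$

Integrate against $ds/s$. The sine integral takes values in $[0,2]$ on $[0,\infty)$, so

$$\Big|\int_{s_0}^{s_1}\frac{\sin\lambda s}s\,ds\Big|\le\min\{|\lambda|s_1,2\}.$$

Lemma 1 now yields $\gamma\ln(s_1/s_0)\le C(s_1/\sqrt M+\beta)\le C(\ell+\beta)$. With $r=\beta/\ell$, this gives

$$\gamma\le C\ell\,\frac{1+r}{\ln(2+c_0r/2)}\le C\ell\,\frac r{\ln(1+r)}=C\,\Gamma.$$

The second inequality holds because the ratio of the two fractions is continuous and has finite limits as $r\to0$ and $r\to\infty$. ∎

*Proof of achievability in Theorem 1.* We use Theorems 2 and 4, whose proofs do not depend on Theorem 1.

If $\beta\le\ell$, use $dither\text{-}sign$. Its advantage is at least $\ell/48\ge\Gamma\ln2/48$.

If $\beta>\ell$, then $\ell=\epsilon\sqrt M$. Choose with equal probabilities $dither\text{-}sign$ or $phase\text{-}sign$ with window $[\epsilon,\beta/\sqrt M]$. For the class of all protocols, aggregate $phase\text{-}sign$ by $(-1)^n\chi_{[M]}$. By (7) below, this replaces $\beta_{\rm maj}$ by $\beta_{\rm all}$ in Theorem 2.

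Both components have nonnegative advantage everywhere. When $|\bar u|$ lies in the window, the mixture has advantage at least $\beta/(8\ln(2\beta/\ell))\ge\Gamma/16$. Above the window, it has advantage at least $\beta/96\ge\Gamma\ln2/96\ge\Gamma/140$. ∎

### B.2 Proof of Theorem 2

Condition on $\lambda$. The bits $y_1,\dots,y_{M-1}$ are independent and fair, so $\mathbb E\chi_S(y)=0$ for nonempty $S$ with $M\notin S$. If $M\in S$ and some $j$ is not in $S$, averaging over $\theta_j$ again gives zero.

For uniform $\theta$ and any real $v$,

$$\mathbb E\big[e^{-i\theta}\operatorname{sign}\cos(v+\theta)\big]=e^{iv}\,\mathbb E|\cos\theta|=\rho e^{iv}.$$

It follows that

$$(-1)^n\mathbb E\chi_{[M]}(y)=\operatorname{Im}\Big(e^{i\lambda u_M/M}\prod_{m<M}\mathbb E[e^{-i\theta_m}y_m]\Big)=\rho^{M-1}\sin(\lambda\bar u).\tag{7}$$

These moments determine the law of $y$. It is the law in (2) with $t=\rho^{M-1}\sin(\lambda\bar u)$, so the majority has conditional mean $\beta_{\rm maj}\sin(\lambda\bar u)$.

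Since $\mathbb E\sin(Zx/\sigma)=x\sigma/(\sigma^2+x^2)$ for fixed $\sigma$, averaging over $\lambda$ gives the stated formula. If $a\le x\le G$, then $[x,2x]\subseteq[a,2G]$, and

$$\int_x^{2x}\frac x{\sigma^2+x^2}\,d\sigma=\arctan2-\frac\pi4>\frac14.$$

Negative $x$ is symmetric. ∎

### B.3 Proof of Theorem 3

Suppose that, along the trajectory, the advantage on each coordinate $i$ is nonnegative, and is at least $\gamma$ whenever $|\nabla F(w^{(t)})_i|\ge a$. Assumption 2 gives

$$\mathbb E\big[F(w^{(t+1)})-F(w^{(t)})\big]\le-\eta\gamma\big(\mathbb E\|\nabla F(w^{(t)})\|_1-da\big)+\frac{L\eta^2d}2.$$

Summing over $t$, with $\eta=\sqrt{2\Delta/(LdT)}$, we obtain

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^{(t)})\|_1\le da+\frac1\gamma\sqrt{\frac{2L\Delta d}T}.\tag{8}$$

It remains to check that the global gradient never exceeds $G$. Let $D_t=\sqrt{2L(F(w^{(t)})-F^*)}$. Applying Assumption 2 with $w'=w-\nabla F(w)/L$ shows that $\|\nabla F(w^{(t)})\|_2\le D_t$. Applying it to one step of the algorithm then gives $D_{t+1}^2\le(D_t+L\eta\sqrt d)^2$. Hence $D_t\le\sqrt{2L\Delta}\,(1+\sqrt T)\le G$ for all $t\le T$.

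Since $2G/a=4T\sqrt d$, Theorem 2 allows $\gamma=\beta_{\rm maj}/(4\ln(4T\sqrt d))$ in (8). ∎

### B.4 Proof of Theorem 4

Each worker is active with probability $1/16$, so

$$P_0\le\binom M{n+1}16^{-(n+1)}\le2^M\kappa_M4^{-M-1}=\tau/4.$$

The probabilities of the three modes are therefore valid.

In mode 1 we have $0\le n+1-j\le n+1\le M-k$, so there are enough inactive workers. The majority is $1$ exactly when at least $j$ active bits are $1$. Thus it equals $A^\xi(z)$.

In mode 2, given $\xi,S,\zeta$, the message vector is uniform among the vectors with product $(-1)^n\zeta\chi_S(z)$. By (2), its majority has mean $\kappa_M\zeta\chi_S(z)$. Averaging over $\zeta$ and $S$ gives $\tau A^\xi(z)$.

Mode 3 has mean zero. Weighting the modes by their probabilities gives $H(u)=\frac12\mathbb EA^\xi(z)$, where $\xi$ now has its unconditioned law.

Put $N_m=16z_m-\xi_m-u_m$. The variable $u_m+\xi_m$ is uniform on $[u_m-16,u_m+16]$. The map $v\mapsto16\operatorname{sign}(v)-v$ sends the negative and nonnegative parts of this interval isometrically onto $(-16,-u_m]$ and $[-u_m,16]$. Thus the $N_m$ are independent and uniform on $[-16,16]$, which proves the formula for $H$.

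By symmetry, the advantage is $\frac12\Pr(|\sum_mN_m|\le M|\bar u|)$. The function $t\mapsto\Pr(|\sum_mN_m|\le t)$ is concave by Section A, and Chebyshev's inequality shows that it is at least $2/3$ at $t=16\sqrt M$. The advantage is therefore at least $\frac13\min\{1,\sqrt M|\bar u|/16\}$. ∎

### B.5 Proof of Theorem 5

Dividing the objectives by $b$ leaves $Q$ unchanged, so we take $b=1$.

**Upper bound.** Use the protocol of Theorem 1 for accuracy $\epsilon/2$. Its guaranteed advantage $\gamma$ is at least $\Gamma(\ell,\beta)/280$. By (8) with $a=\epsilon/2$, the choice $T=\lceil8Q/\gamma^2\rceil$ achieves (1). Finally, $\ln(1+r)\le r$ implies $\Gamma\ge(\ell+\beta)/(1+\ln(1+\beta/\ell))$.

**Lower bound.** We construct an instance on which each coordinate is a random walk with little drift to the left. Large steps keep the walk from staying near the minimum, and small steps keep it from arriving in time.

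Fix a protocol, $\eta$ and $T$ that guarantee (1). Put $x_0=4\epsilon\le1/2$. By Lemma 2, there is a $\delta=C(\ell+\beta)$ such that $|h(x)-h(0)|\le\delta$ for $|x|\le x_0$.

Reflecting $w$ replaces $H(u)$ by $-H(-u)$, and hence $h(x)$ by $-h(-x)$. We may thus assume $h(0)\le0$. Since $h(x)$ is an average of $H$, for each $|x|\le x_0$ there is a point $u(x)\in(-1,1)^M$ with mean $x$ and

$$H(u(x))\le\delta.\tag{9}$$

*The instance.* Let $\varphi(0)=0$ and $\varphi'(v)=\max\{-x_0,\min\{Lv,x_0\}\}$. Put $F(w)=\sum_i\varphi(w_i)$, and start every coordinate at a point $v_0\in(0,\Delta/(dx_0)]$. Then $F$ is convex and satisfies Assumptions 1 and 2.

The coordinates of the iterates lie on the lattice $v_k=v_0+k\eta$, $k\in\mathbb Z$. Choose continuous bumps $B_k:\mathbb R\to[0,1]$ with $B_k(v_k)=1$, supported in disjoint intervals around the $v_k$. Define

$$\varphi_m'(v)=\varphi'(v)+\sum_kB_k(v)\big[u_m(\varphi'(v_k))-\varphi'(v_k)\big],\qquad\varphi_m(0)=0.$$

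The $\varphi_m$ average to $\varphi$. Near $v_k$, the value $\varphi_m'(v)$ is a convex combination of two fixed points of $(-1,1)$, plus $\varphi'(v)-\varphi'(v_k)$. Sufficiently narrow bumps therefore ensure $|\varphi_m'|\le1$.

Set $f_m(w)=\sum_i\varphi_m(w_i)$. Assumption 3 holds, and by (9), every vote has conditional mean at most $\delta$.

Write $R=x_0/(L\eta)$ and $Q'=L\Delta/(dx_0^2)=Q/16$. If $R\le1/2$, choose $v_0=x_0/L$, which is allowed since $Q'\ge1$. Then $|\varphi'|=4\epsilon$ on the entire lattice, contradicting (1). Hence $R>1/2$.

Now choose $v_0=\Delta/(dx_0)$. By (1), there is a coordinate $i$ for which $X_t=w_i^{(t)}/\eta$ satisfies

$$\frac1T\sum_{t<T}\Pr(|X_t|<R)\ge\frac34.\tag{10}$$

This walk starts at $X_0=Q'R$, takes steps $\pm1$, and has conditional drift at least $-\delta$. Put $\nu=\delta+T^{-1/2}$.

*Staying near the minimum.* Let $V'$ be the tent function that rises linearly from $0$ at $-R-1$ to $1$ at $R+1$, and then falls linearly to $0$ at $R+1+\sqrt T$. Its primitive $V$ has total variation $R+1+\sqrt T/2$.

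If the vote at $X_t=x$ has mean $H_t\le\delta$, the expected increment of $V$ is

$$\frac{V(x+1)-2V(x)+V(x-1)}2-H_t\,\frac{V(x+1)-V(x-1)}2\ge\frac{\mathbf 1_{\{|x|<R\}}}{4(R+1)}-\frac1{2\sqrt T}-\delta.$$

Summing over $t<T$ and using (10) gives

$$\frac3{16(R+1)}\le\frac{R+1}T+\nu.$$

If $R+1\le\sqrt T$, the right side is at most $2\nu$. Otherwise $R+1>1/\nu$. In both cases $R+1\ge3/(32\nu)$. Since $R+1<3R$, we conclude that

$$R\ge\frac1{32\nu}.\tag{11}$$

*Arriving in time.* By (10), some $t<T$ has $\Pr(X_t<R)\ge3/4$. Subtracting the conditional means of the votes gives $X_0-X_t\le\delta T+|W_t|$, where $W$ is a martingale with $\mathbb EW_t^2\le T$. Hence

$$\tfrac34(Q'-1)R\le\mathbb E(X_0-X_t)_+\le\delta T+\sqrt T=\nu T.$$

Combining this with (11) yields

$$\tfrac3{128}(Q'-1)\le\nu^2T\le2\delta^2T+2.$$

Once $Q$ exceeds a universal constant, it follows that $T\ge cQ/\delta^2$. ∎

### B.6 Proof of Theorem 6

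**Achievability.** Draw $\lambda$ as in Definition 2, together with independent uniform angles $\theta_1,\dots,\theta_M$. Worker $m$ sends the multiple $y_m$ of $2\pi/K$ nearest to $\lambda u_m/M+\theta_m$, reduced modulo $2\pi$. The server returns a random sign with mean $\sin\sum_m(y_m-\theta_m)$.

The rounding errors $e_m$ are independent and uniform on $[-\pi/K,\pi/K]$, so $\mathbb Ee^{ie_m}=\rho_K$. Given $\lambda$, the response is therefore $\rho_K^M\sin(\lambda\bar u)$. The averaging in B.2, the mixture in B.1 and the proof in B.3 then apply with $\rho_K^M$ as the amplitude.

**Converse.** Lemma 1(i) was proved for $K$ symbols, with constants depending on $K$. For high frequencies, (4) gives $a_m(\lambda)\le\int p(u)\Psi(\lambda u)\,du$, where $\Psi(t)=\max_y\cos(t-\alpha_y)$.

Let $g_1,\dots,g_K$ be the gaps between the phases on the circle. By concavity, the mean of $\Psi$ is $\frac1\pi\sum_j\sin(g_j/2)\le\rho_K$. Since $\Psi$ is Lipschitz and bounded by $1$, its Fourier series converges uniformly and has coefficients of magnitude at most $1$. Thus, for $|\lambda|\ge M$,

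$$a_m(\lambda)\le\rho_K+\sum_{k\ne0}\hat p(k\lambda)\le\rho_K+\frac{14}{M^2}.$$

Cauchy–Schwarz and Plancherel give $\int a_m^2\le2\pi K$. Hence

$$\int_{|\lambda|>M}|\hat J|\le\Big(\rho_K+\frac{14}{M^2}\Big)^{M-2}\int a_1a_2\le C_K\rho_K^M.$$

The proof of Lemma 2 therefore applies with $\beta=\sqrt M\rho_K^M$ and constants depending on $K$. For $\epsilon<1$, the worst-case advantage is at most $\frac12(h(\epsilon)-h(-\epsilon))$, which gives the claim. For $\epsilon=1$, the claim is trivial. ∎
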